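# One-Bit Rules for Single-Packet Scheduling over Gilbert–Elliott Channels: Sharp Ratios 3 and 2+√3

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dutta, Saha, Singh and Shroff minimize mean queue length plus transmission cost over a Gilbert–Elliott channel that is seen only through ACK/NACK feedback. They track a belief about the channel and, when the parameters are unknown, learn a policy with a linear decision boundary. We bound what this approach can gain, and show what it can lose. We assume bounded i.i.d. arrivals below capacity, at most one packet per slot, and a cost $\kappa$ per attempt. Consider the rule that transmits at once after an ACK, and with probability $\min\{1,2q/\kappa\}$ after a NACK, where $q$ is the queue length. It uses no belief and no statistics, yet its cost is at most $3$ times the optimum on every nonnegatively correlated channel. Changing its slope gives the factor $2+\sqrt3$ on all channels. As $\kappa\to\infty$, both constants are best possible among parameter-free rules that use only the queue length and the last feedback bit and are silent when the queue is empty. In contrast, we construct instances on which every linear-boundary policy, however it is tuned, costs $\Omega(\log\kappa)$ times the optimum. Finally, if two packets may be sent per slot, no parameter-free one-bit rule has a ratio that is bounded uniformly over cost functions.

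**Index Terms**—Gilbert–Elliott channel, latency, partially observable Markov decision process, backoff, approximation ratio.

## I. Introduction

Millimeter-wave links suffer blockages that persist over many slots. A transmitter that relies on acknowledgements learns that a blockage has ended only by paying for another attempt. Frequent attempts waste energy, and infrequent ones leave packets waiting while the channel is good.

Dutta, Saha, Singh and Shroff [1] formulate this tradeoff as a partially observable Markov decision process (POMDP). Its state is the queue length together with the belief that the channel is good. For unknown parameters, they run an actor-critic algorithm over policies with linear decision boundaries, and they report nearly optimal costs in simulations. This leaves two questions.

- How much can the belief and the knowledge of the parameters save, compared with a rule that has neither?
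- Is some linear decision boundary always close to optimal?

We answer both when at most one packet is sent per slot, which is the setting of two of the three learning experiments in [1].

### A. Our Contributions

The first three results are for the single-packet model, with bounded i.i.d. arrivals below capacity.

- **A lower bound on the optimal cost.** On nonnegatively correlated channels, no policy costs less than one third of an explicit backoff rule that depends only on $\kappa$. Over all channels, a second such rule gives the factor $2+\sqrt3$ (Theorem 1). The bounds are uniform in the load, the batch sizes and the channel memory.
- **Sharpness.** Given any smaller constant, no parameter-free one-bit rule attains it once $\kappa$ is large (Theorem 2). The rule's dependence on positive queue lengths may be arbitrary.
- **An unbounded gap for linear boundaries.** On a sequence of positively correlated instances with batch arrivals, every policy in the actor class of [1] loses a factor $\Omega(\log\kappa)$ (Theorem 3). There the untuned rule beats every possible output of the learning algorithm by an unbounded factor.
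- **The single-packet restriction is needed.** If one packet costs $1$ and two packets cost $C$, every parameter-free one-bit rule loses a factor $\Omega(C^{1/3})$ on some instance (Theorem 4).

### B. Related Literature

The closest work is [1], whose model we use. We do not rely on its structural theorems. Threshold policies have also been derived for file transfer [2], status updates [3] and energy harvesting [4] over Gilbert–Elliott channels, and recently for restart POMDPs [5]. These results describe the optimal policy for given parameters. Slowing down after a NACK is an old idea in energy-aware retransmission [6]. We know of no earlier constant-factor guarantee for a parameter-free rule in the present model.

Spending power in proportion to the backlog is an idea from speed scaling [7], [8], where it gives competitive ratio $2$ [9]. There the server reliably delivers the chosen speed. Here service depends on a hidden process, and one successful attempt can release a long burst of packets.

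Bouman, Borst, Boxma and van Leeuwaarden [10] analyze vacation queues whose activation rate is linear in the backlog. They have no hidden channel and make no comparison with an optimal controller. Like them, we use the Fuhrmann–Cooper decomposition [11], of which Proposition 1 is a version.

Our main step is Proposition 2. It couples two schedulers by the number of good slots they have wasted, using the standard device of pre-sampled stacks. Its charging argument is in the spirit of dynamic TCP acknowledgment [12].

## II. Problem Formulation

### A. System Model

The channel state $s(t)\in\{0,1\}$ is a Markov chain with transition probabilities $p_{ij}\in(0,1)$. Slot $t$ is *good* if $s(t)=1$. The arrivals $A(t)$ are bounded, i.i.d. and independent of the channel, with $a_i=\mathbb P(A=i)$ and mean $\lambda>0$. Put

$$\gamma=p_{01}+p_{10},\qquad \delta=1-\gamma=p_{11}-p_{01},\qquad \mu=p_{01}/\gamma,\qquad \varepsilon=\mu-\lambda .$$

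An *instance* is a channel and an arrival law with $\varepsilon>0$. The channel is nonnegatively correlated if $\delta\ge0$.

In slot $t$ the transmitter chooses $u(t)\in\{0,1\}$ before seeing $s(t)$ or $A(t)$. An attempt, $u(t)=1$, reveals $s(t)$ through an ACK or a NACK, even if the queue is empty. The queue evolves as

$$Q(t+1)=Q(t)-D(t)+A(t),\qquad D(t)=u(t)s(t)\mathbf 1\{Q(t)>0\}.$$

For definiteness, $Q(0)=0$ and $s(0)=1$. The cost of a policy $\pi$ is

$$J(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{t<T}\bigl(Q(t)+\kappa u(t)\bigr),\qquad\kappa>0 .$$

Let $J^\star$ be its infimum over all randomized, history-dependent policies that know the instance. This is the problem of [1] with $M_d=1$ and $c(1)=1$.

The *belief* is the conditional probability that the current slot is good. If the last attempt was $w$ slots ago, the belief is

$$b_w:=\mu(1-\delta^w)\ \text{ after a NACK},\qquad \mu+(1-\mu)\delta^w\ \text{ after an ACK}.$$

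### B. One-Bit Rules

Let $y(t)$ be the outcome of the last attempt before slot $t$, with $1$ for an ACK and $y(0)=1$.

**Definition 1.** A *one-bit rule* is a pair of functions $f_0,f_1:\mathbb Z_+\to[0,1]$ with $f_0(0)=f_1(0)=0$. It transmits with probability $f_{y(t)}(Q(t))$. The functions may depend on $\kappa$ but not on the instance. The rule has *ratio at most $R$* on a set of instances if $J\le RJ^\star$ on each of them.

For $\beta>0$, the rule $\pi_\beta$ is given, for $q\ge1$, by

$$f_1(q)=1,\qquad f_0(q)=\min\{1,\beta q\}.$$

An attempt made while $y=0$ is a *retry*.

### C. Long-Run Averages

An *informed scheduler* chooses $D(t)\le s(t)\mathbf 1\{Q(t)>0\}$ using $s(0),\dots,s(t)$, the earlier arrivals and private randomness. Every policy defines an informed scheduler. A scheduler is *stable* if the time averages of $\mathbb EQ(t)$ are bounded. A good slot without a delivery is *wasted*, and $I=s-D$ is its indicator.

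For stable schedulers we pass to a common subsequence of horizons $T$ along which the time-averaged laws converge. Symbols without a time index refer to the limit law. The *rate* of an event is the limit of its expected count divided by $T$. Write $\bar Q=\mathbb EQ$, and let $N$ be the rate of attempts. Appendix A justifies the following facts.

**(F1)** With $s'$ the next channel state, $(Q-D+A,s')$ has the law of $(Q,s)$. For a one-bit rule, the limit law of $(Q,s,y)$ is stationary. In particular,

$$d(q+1):=\mathbb P(Q=q+1,D=1)=\mathbb P(Q-D\le q<Q-D+A).\tag{1}$$

**(F2)** Deliveries have rate $\lambda$. The number of wasted slots before $T$ is $\varepsilon T+o(T)$ in $L^1$.

**(F3)** Every stable policy satisfies $\bar Q+\kappa N\le J$. The rule $\pi_\beta$ is stable, and the subsequence can be chosen so that equality holds for it.

Under a stable one-bit rule, each ACK is followed by one attempt with $y=1$. Hence

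$$N=\lambda+F,\qquad F:=\mathbb E[f_0(Q);\,y=0].\tag{2}$$

## III. A Lower Bound on the Optimal Cost

**Theorem 1.** *Fix $\kappa>0$ and an instance.*

*(a) If $\delta\ge0$, then $J(\pi_{2/\kappa})\le3J^\star-\kappa\lambda/2$.*

*(b) For every $\delta$, $J(\pi_{(1+\sqrt3)/\kappa})\le(2+\sqrt3)J^\star$.*

*Proof.* A *run* is a maximal interval of good slots. A scheduler *opens* a run when it makes its first delivery in it. Let $\nu$ be the rate of openings, and put $\varphi(v)=v/(v+\varepsilon)$. We establish three propositions and then combine them.

**Proposition 1.** *Every stable informed scheduler satisfies*

$$\bar Q=Q_0+\frac{\mathbb E[QI]}{\varepsilon},\qquad Q_0:=\lambda+\frac1\varepsilon\left(\frac{\mathbb E[A(A-1)]}2+\frac{(1-\mu)\lambda}{\gamma}\right).$$

*Proof.* Let $Z=Q-s/\gamma$. Its one-step increment is $\xi+I$, where $\xi=A-s-(s'-s)/\gamma$. We have $\mathbb E[\xi\mid Q,s,D]=-\varepsilon$ and

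$$\mathbb E\xi^2=\varepsilon^2+\operatorname{Var}A+\mu(1-\mu)(2/\gamma-1).$$

The increment of $Z^2$ is integrable. Its mean is zero, by applying (F1) to $\min\{Z^2,k\}$ and letting $k\to\infty$. Since $sI=I$ and $\mathbb EI=\varepsilon$,

$$0=2\mathbb E[QI]-2\varepsilon/\gamma-2\varepsilon(\bar Q-\mu/\gamma)+\mathbb E\xi^2-2\varepsilon^2+\varepsilon .$$

Substituting $\mathbb E\xi^2$ gives the claim. ∎

**Proposition 2.** *Let $\nu^{\rm r}$ be the rate of successful retries of $\pi_\beta$. For every stable informed scheduler $\pi$,*

$$\nu^{\rm r}\le\nu_\pi+\beta\varepsilon(\bar Q_\pi-Q_0).$$

*Proof.* **Step 1: exhaustive schedulers.** Call a scheduler *exhaustive* if, having opened a run, it delivers in every later slot of that run in which its queue is nonempty. The rule $\pi_\beta$ is exhaustive.

Let $\sigma$ simulate $\pi$, and deliver whenever it can provided $\pi$ has opened the current run by that slot. Then $\sigma$ is exhaustive and opens only runs that $\pi$ opens. By induction, its queue never exceeds that of $\pi$. It therefore suffices to prove the claim for $\sigma$.

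A *closure* is a wasted slot that is the last slot of an opened run. Let $\chi$ be the rate of closures. An opened run ends with either a delivery or a closure, and each delivery ends its run with probability $p_{10}$. Thus

$$\nu=p_{10}\lambda+\chi.\tag{3}$$

An exhaustive scheduler has an empty queue at every closure.

**Step 2: the coupling.** A *block* is a good slot together with the bad slots immediately after it. Its *mark* records its length and the arrivals in each of its slots. Marks are i.i.d., and the decision in a good slot is made before the mark of its block is revealed. A block ends a run exactly when its length exceeds one.

Take two independent i.i.d. sequences of marks, $(U_i)$ and $(V_j)$. Give a scheduler the mark $U_i$ at its $i$-th delivery and the mark $V_j$ at its $j$-th wasted slot. It always receives an unread mark, so its process has the correct law. Run $\pi_\beta$ and $\sigma$ on the same two sequences, with independent private randomness.

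*Stage $j$* consists of the good slots after the $(j-1)$-th wasted slot, up to and including the $j$-th. The *position* of a scheduler is the number of deliveries it has made. At position $i$ in stage $j$, either scheduler has queue length

$$q(i,j)=\sum_{l\le i}(|U_l|-1)+\sum_{l<j}|V_l|,$$

where $|\cdot|$ counts the arrivals in a mark. Let $L_j=\min\{i\ge0:q(i,j)=0\}$. This is finite because $\mathbb E|U_1|=\lambda/\mu<1$, and it is nondecreasing in $j$. Moreover,

$$q(i,k)\ge q(L_j,k)\qquad\text{for } i\le L_j \text{ and all } k.\tag{4}$$

Let $i_j$ and $i_j^*$ be the positions of $\pi_\beta$ and $\sigma$ at the end of stage $j$, and put $Q_j^*=q(i_j^*,j)$. Both positions are at most $L_j$, with equality exactly when the corresponding queue is empty.

The *critical slot* of stage $j$ is the first slot of that stage, if any, at which the position of $\pi_\beta$ is at least $i_j^*$. Define two events:

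- $E_j^1$: in stage $j$, $\pi_\beta$ opens a run while $y=1$.
- $E_j^0$: at the critical slot of stage $j$, $\pi_\beta$ has at most $Q_j^*$ packets and makes a retry.

Condition on all the marks and on the randomness of $\sigma$. The critical slot is then a stopping time for the coin tosses of $\pi_\beta$. Consequently

$$\mathbb P(E_j^0)\le\mathbb E\min\{1,\beta Q_j^*\}.\tag{5}$$

**Step 3: charging the closures.** Suppose consecutive closures of $\pi_\beta$ occur in stages $j_1<j_2$. We claim that for some $k\in(j_1,j_2]$, either $\sigma$ has a closure in stage $k$, or $E_k^0\cup E_k^1$ occurs. Assume otherwise.

We have $i_{j_1}=L_{j_1}$ and $i_{j_2}=L_{j_2}$. Let $j\in(j_1,j_2]$ be the stage of the first delivery of $\pi_\beta$ after its closure in stage $j_1$. This delivery is an opening from position $L_{j_1}$, in the first slot of stage $j$. If $i_j^*\le L_{j_1}$, that slot is critical, and (4) shows that $E_j^0\cup E_j^1$ occurs. Hence $i_j^*>L_{j_1}\ge i_{j_1}^*$.

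So for every $k\in[j,j_2]$, delivery number $i_k^*$ of $\sigma$ takes place after stage $j_1$. Since $\sigma$ has no closure in $(j_1,j_2]$, one of the following holds:

1. The mark $U_{i_k^*}$ ends a run.
2. The $k$-th wasted slot of $\sigma$ lies in an opened run. Then $i_k^*=L_k$, and $V_k$ does not end the run.

We show by induction that $i_k\le i_k^*$ for $k\in[j,j_2]$. By the preceding paragraph or the induction hypothesis, $\pi_\beta$ starts stage $k$ at a position at most $i_k^*$. In case 2, it cannot pass $i_k^*=L_k$. In case 1, passing $i_k^*$ requires an opening at the critical slot, where its queue equals $Q_k^*$. That would cause $E_k^0\cup E_k^1$.

It follows that $L_{j_2}=i_{j_2}\le i_{j_2}^*\le L_{j_2}$, so the two positions agree. Since $\pi_\beta$ has a closure in stage $j_2$, the mark $U_{i_{j_2}}$ does not end a run and $V_{j_2}$ does. This excludes both cases for $k=j_2$, and proves the claim.

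**Step 4: taking rates.** Sum the claim over the first $\lfloor\varepsilon T\rfloor$ stages and use (5). Each counted quantity is at most one per stage. By (F2), replacing these stages by the first $T$ slots of the respective scheduler changes the expected sums by $o(T)$. Let $\nu^1$ be the rate at which $\pi_\beta$ opens runs while $y=1$. We obtain

$$\chi_\beta\le\chi_\sigma+\nu^1+\beta\,\mathbb E_\sigma[QI].$$

The other openings of $\pi_\beta$ are exactly its successful retries. Thus (3) gives

$$\nu^{\rm r}=p_{10}\lambda+\chi_\beta-\nu^1\le\nu_\sigma+\beta\,\mathbb E_\sigma[QI].$$

Proposition 1 finishes the proof. ∎

The third proposition uses the fact that a policy cannot see the channel.

**Proposition 3.** *Every stable policy satisfies $\varphi(\nu)\le2N-\lambda$ if $\delta\ge0$, and $\varphi(\nu)\le2N$ if $\delta<0$.*

*Proof.* If $\delta<0$, each attempt after slot $0$ succeeds with conditional probability at most $p_{01}=\gamma\mu\le2\mu$. As $\nu\le\lambda$, we get $\varphi(\nu)\le\lambda/\mu\le2N$.

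Now let $\delta\ge0$ and $x=2N-\lambda>0$. We may assume $x<1$. Condition on all arrivals and on the private randomness. The feedback up to an attempt at time $t$ then determines the time $t+w$ of the next attempt.

Let $W$ count the good slots strictly between these attempts. Let $X$ indicate that $s(t+w)=1$ and that some slot in $[t,t+w)$ is bad. Set $C=\mu$ if $x\le\gamma$, and $C=b_{2/x}/2$ otherwise, where $b_w$ is given by the same formula for real $w$. Then $0\le C\le\mu$. We claim that, given the feedback up to $t$,

$$G:=\mathbb E[(1-x)X-xW]\le C\,(2-s(t)-xw).\tag{6}$$

*After a NACK*, $G=b_w-x\sum_{l=1}^wb_l$. If $x\le\gamma$, summing the series gives

$$G=b_w(1+x\delta/\gamma)-x\mu w\le\mu(2-xw).$$

If $x>\gamma$, concavity of $l\mapsto b_l$ gives $\sum_{l\le w}b_l\ge wb_w/2$. Since $b_w$ increases with $w$,

$$G\le\tfrac12b_w(2-xw)\le\tfrac12b_{2/x}(2-xw).$$

*After an ACK*, $\mathbb EW\ge\mu(w-1)$. Also $\mathbb EX=\mu+(1-\mu)\delta^w-p_{11}^w\le\mu$, because $\delta\le p_{11}$. Hence $G\le\mu(1-xw)$, which gives (6) if $x\le\gamma$ or $xw\ge1$. In the remaining case, note that $X=1$ requires a bad-to-good transition out of one of the $w-1$ inner slots. So $\mathbb EX\le\gamma\mu(w-1)\le x\,\mathbb EW$, and $G\le0\le C(1-xw)$.

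Insert fictitious attempts at times $0$ and $T$, and sum (6) over the gaps. Each opened run other than the initial run contributes to $\sum X$ through its first ACK. Every slot counted by $W$ is wasted. ACKs have rate at least $\lambda$, and the gap lengths sum to $T$. Therefore

$$(1-x)\nu-x\varepsilon\le C(2N-\lambda-x)=0,$$

which says that $\varphi(\nu)\le x$. ∎

We now complete the proof of Theorem 1. Under $\pi_\beta$, let $H=\{s=1,y=0\}$. A slot in $H$ is either a successful retry or wasted, so $\mathbb P(H)\le\nu^{\rm r}+\varepsilon$. A wasted slot with $Q>0$ lies in $H$ and has $f_0(Q)=\beta Q$. By Cauchy–Schwarz,

$$\beta\,\mathbb E[QI]=\mathbb E[f_0(Q)(1-f_0(Q));H]\le\nu^{\rm r}-\frac{(\nu^{\rm r})^2}{\nu^{\rm r}+\varepsilon}=\varepsilon\,\varphi(\nu^{\rm r}).$$

The function $\varphi$ is increasing with slope at most $1/\varepsilon$. Propositions 1 and 2 therefore give

$$\bar Q_\beta\le\bar Q_\pi+\varphi(\nu_\pi)/\beta$$

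for every stable informed scheduler $\pi$. By (2), $N_\beta\le\lambda+\beta\bar Q_\beta$. With (F3),

$$J(\pi_\beta)\le(1+\kappa\beta)\bigl(\bar Q_\pi+\varphi(\nu_\pi)/\beta\bigr)+\kappa\lambda.\tag{7}$$

Let $\pi$ be any policy of finite cost, and apply Proposition 3. For $\delta\ge0$ and $\beta=2/\kappa$, the right side of (7) is at most $3\bar Q_\pi+3\kappa N_\pi-\kappa\lambda/2$. For arbitrary $\delta$ and $\beta=\alpha/\kappa$, it is at most $(1+\alpha)\bar Q_\pi+(3+2/\alpha)\kappa N_\pi$, since $\lambda\le N_\pi$. Both coefficients equal $2+\sqrt3$ at $\alpha=1+\sqrt3$. ∎

We will also use (7) as an upper bound on $J^\star$. The scheduler that delivers whenever possible has $\bar Q=Q_0$ and $\nu\le\min\{\lambda,\mu\gamma\}$. So for every $\beta>0$,

$$J^\star\le(1+\kappa\beta)\left(Q_0+\frac{\min\{\lambda,\mu\gamma\}}{\beta\varepsilon}\right)+\kappa\lambda.\tag{8}$$

## IV. Sharpness of the Constants

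**Theorem 2.** *(a) Let $R<3$. For all sufficiently large $\kappa$, no one-bit rule has ratio at most $R$ on the instances with $\delta\ge0$.*

*(b) Let $R<2+\sqrt3$. For all sufficiently large $\kappa$, no one-bit rule has ratio at most $R$ on all instances.*

*Proof.* Suppose such rules exist along a sequence $\kappa\to\infty$. We may assume $\alpha:=R-1>0$. Long blockages limit how often a rule can retry: Lemma 1 in Appendix B shows that $f_0(q)\le\alpha q/\kappa$ for all $q$. By (2), on every instance,

$$J\ge\kappa\lambda+\kappa F(1+1/\alpha).\tag{9}$$

It remains to find instances that force many retries.

Put $m(q)=\mathbb P(Q=q,y=0)$ and $g(q)=\mathbb P(Q=q,y=0,s=1)$. The next slot is good with conditional probability $p_{01}+\delta s$. After a good slot, $y=0$ only if it was already $0$ and no attempt was made. Stationarity therefore gives

$$g(q)=p_{01}m(q)+\delta\sum_{i\le q}a_i\bigl(1-f_0(q-i)\bigr)g(q-i).\tag{10}$$

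The rate of successful retries, $\nu^{\rm r}=\sum_qf_0(q)g(q)$, equals the rate at which $y$ changes from $1$ to $0$.

**(a) A slow channel near capacity.** Fix a large integer $w$. Take $\gamma=w^{-2}$, $\mu=w^{-4}$, $\rho=1-1/(2w)$, and Bernoulli arrivals with $\lambda=\rho\mu$.

Consider the policy that, with a nonempty queue, transmits at once after an ACK and retries every $w$ slots after a NACK. It has $N\le\lambda+1/w$. Its service times have geometric tails. Except for the first in each busy period, they are i.i.d. with mean $1+p_{10}w/b_w$. The load is

$$\lambda\left(1+\frac{p_{10}w}{b_w}\right)\le\frac{\rho\gamma w}{1-\delta^w}\le\frac{\rho}{1-\gamma(w-1)/2}<1 .$$

The mean queue length is thus finite and independent of $\kappa$. Hence $\limsup_{\kappa\to\infty}J^\star/\kappa\le\lambda+1/w$.

For the one-bit rule, (10) implies

$$(\gamma+\delta f_0(q))\,g(q)\le p_{01}m(q)+\lambda g(q-1).$$

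Let $\psi(v)=v/(\gamma+\delta v)$. It is concave, vanishes at $0$, and is at most $1$ on $[0,1]$. Multiplying by $\psi(f_0(q))$, summing, and applying Jensen's inequality gives

$$\nu^{\rm r}\le p_{01}\psi(F)+\lambda\mu .$$

The first attempt after an ACK fails with probability at least $p_{10}$, so $\nu^{\rm r}\ge\lambda p_{10}$. Hence $\psi(F)\ge\rho':=\rho(1-\mu-\mu/\gamma)$, and

$$F\ge\frac{\gamma\rho'}{1-\delta\rho'}=\frac2w-O(w^{-2}).$$

Insert this in (9), let $\kappa\to\infty$, and then let $w\to\infty$. We get $R\ge2(1+1/\alpha)=2R/(R-1)$, that is, $R\ge3$.

**(b) An almost alternating channel.** Let $n=\lfloor\kappa^{3/4}\rfloor$ and $\eta=\kappa^{-3}$. Take $p_{00}=p_{11}=\eta$, $a_1=a_n=\eta$ and $a_0=1-2\eta$.

Consider the policy that assumes the channel has alternated since it was last observed. It transmits when the queue is nonempty and the slot is predicted to be good. Each failure requires a slot with $s(t+1)=s(t)$ since the previous attempt, so $N\le\lambda+\eta$. Given the past, each service time is stochastically at most $2$ plus a geometric variable with success probability $1-\eta$. The Pollaczek–Khinchine formula for batch arrivals gives a mean queue length $O(\eta n^2)$. Thus $J^\star\le(1+o(1))\kappa\eta n$.

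For the one-bit rule, $\bar Q\le RJ^\star\to0$, so $\mathbb P(Q=0)\to1$. By (1), $d(q+1)\ge(1-o(1))\eta$ for all $q<n$. Lemma 2 in Appendix B shows that $\sum_{q<n}f_1(q)=(1-o(1))n$. Counting the deliveries that are immediately followed by a failure,

$$\nu^{\rm r}\ge\sum_{q<n}d(q+1)\,a_0\,p_{10}\,f_1(q)\ge(1-o(1))\eta n .$$

By (1) again, deliveries at levels above $n$ have rate at most $\lambda\,\mathbb P(Q>0)=o(\eta n)$. For $q\le n$ we have $f_0(q)\le\alpha n/\kappa=o(1)$. Since $\delta\to-1$, keeping only the term $i=0$ in (10) gives $g(q)\le(\frac12+o(1))m(q)$, uniformly in $q\le n$. Therefore

$$\nu^{\rm r}\le(\tfrac12+o(1))F+o(\eta n),$$

and $F\ge(2-o(1))\eta n$. Now (9) yields $R\ge3+2/(R-1)$, that is, $R\ge2+\sqrt3$. ∎

## V. Linear Decision Boundaries

For one packet per slot, the actor of [1] transmits in state $(q,b)$ with probability $1/(1+e^{-\ell(q,b)})$, where $b$ is the belief and $\ell(q,b)=\theta_3(b-\theta_1-\theta_2q)$.

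We allow any affine function $\ell(q,b)=c_0+c_1q+c_2b$, and call the result a *linear-boundary policy*. At $q=0$ the policy may either follow the formula or stay silent. The gap below is therefore not caused by transmissions from an empty queue.

**Theorem 3.** *There are a constant $c>0$ and a sequence of weights $\kappa\to\infty$, each with an instance having $\delta>0$, on which every linear-boundary policy $\pi$ satisfies*

$$J(\pi)\ge c\,(\log\kappa)\,J^\star\ge\tfrac c3\,(\log\kappa)\,J(\pi_{2/\kappa}).$$

The instance has three batch sizes. A good policy must wait at the smallest size, probe regularly at the middle size, and not probe much faster at the largest. An affine $\ell$ cannot do all three.

*Proof.* For a large integer $r$, set

$$n=r^4,\quad K=2\cdot4^r,\quad L=Kn,\quad\kappa=nL,\quad\eta=1/\kappa,\quad w=rL.$$

Take $\gamma=1/L$ and $p_{01}=\eta$, so that $\mu=1/n$. The nonzero batch sizes have probabilities

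$$a_1=\eta,\qquad a_n=\eta/r^2,\qquad a_{3Kn}=\eta/(Kr^2).$$

Then $\lambda=(1+4r^2)\eta$, $\varepsilon\ge\eta L/2$ and $\log\kappa=\Theta(r)$. By Theorem 1, it suffices to show that $J^\star=O(r^2)$ and $J(\pi)=\Omega(r^3)$.

**The optimal cost.** Consider the exhaustive informed scheduler that opens a run as soon as $Q\ge r^2$ in a good slot. It is stable (Appendix A), and Proposition 1 gives $\bar Q\le Q_0+r^2=O(r^2)$.

Between two closures, either a batch of size at least $n$ arrives or $r^2$ single packets do. So $\chi\le3\eta/r^2$, and (3) gives $\nu\le4\eta/r^2$. Inequality (7) with $\beta=1/\kappa$ now gives $J^\star=O(r^2)$.

**Linear-boundary policies.** We may assume that $\pi$ is stable. By (1), $\mathbb P(D=1,Q>k)\ge\lambda\,\mathbb P(Q>k)>0$ for every $k$. So the attempt probability cannot tend to zero as $q\to\infty$, and $c_1\ge0$.

For $j\ge1$, put $z=\mathbb P(Q\ge j,s=0)$ and $a=\mathbb P(A\ge j)\le2\eta$. Then (F1) gives $z\ge p_{00}[z+a(1-\mu-z)]$, so $z\ge a/(4\eta)$. In particular,

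$$\mathbb P(Q\ge1)\ge\tfrac14,\qquad\mathbb P(Q\ge3Kn)\ge\frac1{4Kr^2}.\tag{11}$$

*Case 1: $c_2\ge0$ and $\ell(1,b_{2w})\ge-\log w$.* If $Q\ge1$ and there was no attempt in the preceding $2w$ slots, the policy transmits with probability at least $1/(w+1)$. By (11), $(w+1)N\ge\frac14-2wN$. Hence $\kappa N\ge\kappa/(16w)=r^3/16$.

*Case 2: $c_2\ge0$ and $\ell(3n,b_w)\le1-\log w$.* We may assume $\mathbb P(Q\ge n)\le\frac12$, since otherwise $\bar Q\ge n/2$. Then slots with $s=0$, $Q<n$ and $A=n$ have rate at least $\eta/(4r^2)$.

Consider the $T_0=r\kappa/16$ slots after such a slot. Since $\lambda T_0=o(n)$, the queue stays at most $3n$ with probability $1-o(1)$. Count the attempts made while $Q\le3n$, up to and including the first success. Apart from the first attempt, at most $T_0/w$ of them come more than $w$ slots after their predecessor. The others occur with probability at most $e/w$ per slot.

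Each counted attempt succeeds with conditional probability at most $\mu$. So the probability that one succeeds is at most $\mu(1+4T_0/w)=\frac14+\frac1n$. With probability at least $\frac12$, therefore, $Q\ge n$ throughout the $T_0$ slots. Such stretches are disjoint, and

$$\bar Q\ge n\cdot\frac{\eta}{4r^2}\cdot\frac{T_0}2=\frac{r^3}{128}.$$

*Case 3: $c_2\ge0$ and neither inequality holds.* Then $\ell$ increases by at least $1$ from $(1,b_{2w})$ to $(3n,b_w)$. Extending this step to $K$ times its length,

$$\ell\bigl(1+K(3n-1),\;b_{2w}-K(b_{2w}-b_w)\bigr)\ge K-\log w\ge0 .$$

Since $4^{-r}\le\delta^w\le\frac12$, we have $K(b_{2w}-b_w)=K\mu\delta^w(1-\delta^w)\ge\mu$. The second argument above is thus at most $0$. By monotonicity, $\ell(q,b)\ge0$ for all $q\ge3Kn$ and $b\in[0,1]$. Then (11) gives $\kappa N\ge\kappa/(8Kr^2)=r^6/8$.

*Case 4: $c_2<0$.* Consider a delivery after which the next slot starts with $q\ge1$ packets. Let $h_0$ be the attempt probability at $(q,\mu)$, and let $h=\max\{h_0,1/L\}$.

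Until the next attempt or arrival, the belief is at least $\mu$, so attempts and arrivals each have probability at most $h$ per slot. The channel turns bad before either occurs with probability at least $p_{10}/(p_{10}+2h)\ge1/(5Lh)$.

From that bad slot on, the expected number of attempts up to the next delivery has two lower bounds.

- It is at least $1/\mu=\kappa/L$, because each attempt succeeds with probability at most $\mu$.
- It is at least $(1-\mu)h_0(\kappa-1)$. Indeed, the first attempt fails with probability at least $1-\mu$. The policy then transmits with probability at least $h_0$ in each remaining slot of that blockage, and their mean number is $\kappa-1$.

So this expectation is at least $h\kappa/2$. Each delivery considered is therefore followed, on average, by at least $\kappa/(10L)=n/10$ attempts up to the next delivery. That average is also at most $1/p_{01}$, so the end of the horizon has no effect on rates. These deliveries have rate at least $\lambda-d(1)\ge\lambda-2\eta\ge3r^2\eta$. Hence $\kappa N\ge3r^6/10$.

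In every case $J(\pi)\ge r^3/128$. ∎

## VI. Two Packets per Slot

Now allow $u\in\{0,1,2\}$, with $Q(t+1)=(Q(t)-u(t)s(t))^++A(t)$ and $\lambda<2\mu$, as in [1]. The three actions cost $0$, $1$ and $C$. A one-bit rule assigns a distribution over actions to each pair $(q,y)$, and is silent at $q=0$. It may depend on $C$. Limit laws are defined as before.

**Theorem 4.** *As $C\to\infty$, every one-bit rule has ratio $\Omega(C^{1/3})$ on the instances with $\delta\ge0$.*

*Proof.* Suppose the ratio is at most $R$. In state $(q,y)$, let $f_y(q)$ be the probability that $u\ge1$ and $h_y(q)$ the probability that $u=2$.

First take an i.i.d. channel with $\mu=\frac12$, and $a_q=1-a_0=\eta\to0$. Sending one packet whenever $Q>0$ costs $Q_0+2\lambda\le5q^2\eta$. So the rule has $\mathbb P(Q=0)\to1$. Stationarity gives

$$\mathbb P(Q=q,y=1)\ge\frac{\eta\,\mathbb P(Q=0)}{f_1(q)+\eta},\qquad \mathbb P(Q=q,y=0)\ge\frac{(1-\eta)f_1(q)}2\,\mathbb P(Q=q,y=1).$$

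The first inequality forces $f_1(q)>0$. Both probabilities are then at least $\eta/3$ for small $\eta$. Hence

$$h_y(q)\le15Rq^2/C\qquad\text{for all } q,y.\tag{12}$$

Next take $p_{11}=\frac12$, $\mu=1/C$ and Bernoulli arrivals with $\lambda=5\mu/4$. Consider the policy that uses $u=2$ in the slot after an ACK and $u=1$ in every other slot. Its transmission cost is at most $1+C\mu=2$.

Over a run and the following blockage, this policy can deliver $3$ packets on average, while $\frac52$ arrive. Both numbers have second moments bounded uniformly in $C$. The quadratic drift bound at the starts of runs therefore gives a mean queue length $O(1)$. So $J^\star=O(1)$, and the rule has $\bar Q=O(R)$.

For the rule, stationarity gives $\mathbb E[Qs]\le p_{01}(\bar Q+1)+\frac12(\mathbb E[Qs]+\mu)$. As $p_{01}\le\mu$, we get $\mathbb E[Qs]\le\mu(2\bar Q+3)$. Stability requires $\mathbb P(u=2,s=1)\ge\lambda-\mu=\mu/4$. Splitting at a level $k$ and using (12),

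$$\frac14\le\frac{15Rk^2}{C}+\frac{2\bar Q+3}{k}.$$

Taking $k=\lceil8(2\bar Q+3)\rceil=O(R)$ gives $C=O(R^3)$. ∎

## VII. Conclusion

With one packet per slot, belief tracking and full knowledge of the parameters save at most a factor $3$ over a fixed backoff rule on nonnegatively correlated channels. Over all channels the factor is $2+\sqrt3$. Both constants are sharp among one-bit rules as $\kappa\to\infty$.

Linear decision boundaries have no constant-factor guarantee. The instances showing this use large batches, so they do not conflict with the small experiments in [1].

Theorems 2 and 4 do not cover policies that keep timers or estimate the parameters. We leave open whether a timer lowers the constants, and whether knowing $\mu$ restores a constant factor when several packets can be sent per slot.

## Appendix A: Existence and Properties of Limit Laws

For a stable scheduler, the time-averaged laws of $Q(t)$ are tight, and the other coordinates take finitely many values. So every sequence of horizons has a subsequence along which these laws, and the finitely many rates we use, converge. Shifting time by one slot changes an averaged law by $O(1/T)$, which gives (F1). Equation (1) follows from $\mathbb P(Q\le q)=\mathbb P(Q-D+A\le q)$.

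Let $M_a$ bound the arrivals. The queue falls by at most one per slot and $Q(T)\le M_aT$, so

$$Q(T)^2\le2\sum_{t\le(1+M_a)T}Q(t).$$

Hence $\mathbb EQ(T)^2=O(T)$. The laws of large numbers for $A$ and $s$ then give (F2). The inequality in (F3) is Fatou's lemma.

Finally, let $Q^\circ(t)$ be the queue of the scheduler that delivers whenever possible. It is a reflected walk with bounded Markov-modulated increments of negative mean, so it has exponential tails uniformly in $t$.

Suppose another scheduler wastes slots only when $Q<B$. Run both on the same channel and arrivals. The difference $Q-Q^\circ$ can increase only when $Q<B$ and $Q^\circ\ge1$, so $Q(t)\le Q^\circ(t)+B$. That scheduler is thus stable, and its queue lengths are uniformly integrable. This applies to $\pi_\beta$ with $B=1/\beta$. Starting from horizons that attain the limit superior in $J(\pi_\beta)$ gives the equality in (F3).

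## Appendix B: Auxiliary Results Used in Section IV

Both lemmas concern one-bit rules with ratio at most $R$ on the instances with $\delta\ge0$.

**Lemma 1.** *For every $\kappa$ and every $q\ge1$, $f_0(q)\le(R-1)q/\kappa$.*

*Proof.* Take $\mu=\frac12$ and a small $\gamma$. Let $a_q=\eta$, let $a_1=\eta^2$ if $q>1$, and put the remaining mass at $0$. We first let $\eta\to0$ and then $\gamma\to0$. Inequality (8) with $\beta=\sqrt\gamma$ gives

$$\limsup_{\gamma\to0}\,\limsup_{\eta\to0}\,\gamma J^\star/\eta\le q.$$

In particular, the rule has $\mathbb P(Q=0)\to1$ as $\eta\to0$. This forces $f_1(q)>0$, since otherwise stationarity gives $\mathbb P(Q=q)\ge\frac12\mathbb P(Q=0)$.

Suppose $q$ packets arrive at an empty queue in a bad slot, and the next $l$ slots are bad, have no arrivals and contain an attempt. The state is then $Q=q$, $y=0$. Summing over $l$,

$$\mathbb P(Q=q,y=0)\ge\eta\,\mathbb P(Q=0,s=0)\sum_{l\ge1}(p_{00}a_0)^l\bigl(1-(1-f_1(q))^l\bigr).$$

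Since $p_{00}=1-\gamma/2$, the right side divided by $\eta$ tends to $1/\gamma-O(1)$, where the error is bounded independently of $\gamma$. Also $J\ge(q+\kappa f_0(q))\,\mathbb P(Q=q,y=0)$. Letting $\gamma\to0$ gives $q+\kappa f_0(q)\le Rq$. ∎

**Lemma 2.** *Fix $R$ and let $n=\lfloor\kappa^{3/4}\rfloor$. As $\kappa\to\infty$, $\sum_{q<n}(1-f_1(q))=o(n)$.*

*Proof.* Fix $\rho\in(\frac12,1)$ and $\zeta\in(0,\frac12)$. Take

$$\gamma=\kappa^{-1/2},\qquad\mu=\kappa^{-2},\qquad a_1=\rho\mu,\qquad a_n=\eta:=\mu\sqrt\kappa/n^2,$$

with the remaining mass at $0$. Then $\varepsilon\sim(1-\rho)\mu$ and $\eta/\mu=o(\gamma)$. For large $\kappa$, (8) with $\beta=1/\kappa$ gives $\varepsilon J^\star\le6\mu\sqrt\kappa$. By Proposition 1, the rule satisfies

$$\mathbb E[QI]\le\varepsilon\bar Q\le6R\eta n^2.\tag{13}$$

Also $\bar Q=O(\sqrt\kappa)=o(n)$, so $\mathbb P(Q<\zeta n)\ge\frac12$.

Let $z(q)=\mathbb P(Q=q,s=0)$. For $\zeta n\le q<n$, equation (1) and stationarity give

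$$d(q+1)\ge\rho\mu z(q)+\eta/2,$$

$$z(q)\ge p_{00}\bigl[a_0z(q)+\rho\mu z(q-1)\bigr]+p_{10}a_0\,d(q+1).$$

Substitute the first inequality into the second and divide by $\mu$:

$$\bigl(\rho+(1-\rho)\gamma+o(\gamma)\bigr)z(q)\ge\bigl(\rho-o(\gamma)\bigr)z(q-1)+(1-o(1))\frac{\gamma\eta}{2\mu}.$$

The error terms do not depend on $q$. The fixed point of this recursion is $(1+o(1))\eta/(2\mu(1-\rho))$, and its contraction factor is $1-\Theta(\gamma)$. Since $\gamma\zeta n\to\infty$, iterating from $z\ge0$ gives

$$d(q+1)\ge\rho\mu z(q)\ge\frac{\eta}{5(1-\rho)}\qquad\text{for } 2\zeta n\le q<n.$$

A delivery at level $q+1$ is followed by a wasted slot at level $q$ with probability $a_0p_{11}(1-f_1(q))$. Therefore

$$\mathbb E[QI]\ge\frac{\zeta n\eta}{3(1-\rho)}\sum_{2\zeta n\le q<n}(1-f_1(q)).$$

Together with (13), this gives

$$\limsup_{\kappa\to\infty}\frac1n\sum_{q<n}(1-f_1(q))\le2\zeta+\frac{18R(1-\rho)}{\zeta}.$$

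Let $\rho\to1$ and then $\zeta\to0$. ∎
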